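# Dual limits of stochastic penalty dynamics: noise selects maximally complementary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrange multiplier estimate carried by a stochastic subgradient flow with a growing quadratic penalty. With square-integrable noise, the primal trajectory is known to converge, as it does without noise. We show that such noise can nevertheless decide which multiplier is selected. The relevant quantity is the product of the penalty parameter and the noise variance. If it vanishes, the averaged estimate converges to the multiplier of least norm. If it stays of order one and the noise is isotropic, the estimate follows a Gibbs mean on the fibre through the random primal limit. For semialgebraic data, and when the product has a positive limit, this gives almost sure primal-dual convergence without uniqueness, smoothness or polyhedrality. For linear, second-order cone and semidefinite constraints the limiting pair is maximally complementary, as it is for interior point methods. The results require a restriction on the speed of the schedules, and we prove that its exponent is sharp.

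## 1 Introduction

We consider the convex program

$$\min\{\Phi(x)\mid x\in C\},\qquad C=\{x\in\mathbb R^d\mid Gx\in D\},\tag{Opt}$$

under the following standing assumptions.

**Assumption 1.**
- $\Phi:\mathbb R^d\to\mathbb R$ is convex, $G\in\mathbb R^{n\times d}$, and $D\subset\mathbb R^n$ is closed and convex.
- $0\in\operatorname{int}(D-\operatorname{Range}G)$.
- $\mathcal S=\operatorname{argmin}_C\Phi\neq\emptyset$. We normalize $\min_C\Phi=0$.

**Assumption 2.** There is $\rho>2$ such that, for each bounded set $B$, we have $\Phi\ge c_B\operatorname{dist}(\cdot,\mathcal S)^\rho$ on $C\cap B$ with some $c_B>0$.

Linear or quadratic growth implies Assumption 2 for every $\rho>2$. Semialgebraic $\Phi$ and $D$ satisfy it for some $\rho$, by the Łojasiewicz inequality [5, Theorem 2.6.6].

We describe $C$ by the penalty $\Psi(x)=\frac12\operatorname{dist}(Gx,D)^2$. Luke, Schnebel, Staudigl, Peypouquet and Qu [13] introduced, for more general $\Phi$ and $\Psi$, the stochastic differential inclusion

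$$\mathrm dX(t)+\partial\Phi(X(t))\,\mathrm dt+\beta(t)\nabla\Psi(X(t))\,\mathrm dt\ni\sigma(t,X(t))\,\mathrm dW(t).\tag{SDI}$$

They proved that $X(t)$ converges almost surely to a random point $x_\infty\in\mathcal S$, provided the noise is square integrable and the Attouch–Czarnecki condition [3] holds. In our setting that condition follows from $\int_0^\infty1/\beta<\infty$.

The process also carries the classical multiplier estimate

$$\Lambda(t)=\beta(t)\big(GX(t)-P_DGX(t)\big),\qquad\bar\Lambda(t)=\frac1t\int_0^t\Lambda(s)\,\mathrm ds,$$

for which $\beta\nabla\Psi(X)=G^\top\Lambda$. The set $\mathcal M$ of Lagrange multipliers is often large. In basis pursuit, one of the test problems of [13], it is the set of dual certificates. This leads to our question.

> *Does $\bar\Lambda(t)$ converge, and does square-integrable noise affect which multiplier it selects?*

We measure the noise by a temperature $\theta(t)$.

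**Assumption 3.** The functions $\beta,\theta$ are positive and $C^1$, and $\beta$ is non-decreasing. The map $\sigma$ is continuous, Lipschitz in $x$ locally uniformly in $t$, and satisfies $\sigma\sigma^\top\preceq2\theta\operatorname{Id}$. With $r=\theta+1/\beta$,

$$\int_0^\infty r(t)\,\mathrm dt<\infty,\qquad\frac{|\dot\beta|}{\beta}+\frac{|\dot\theta|}{\theta}=O(1/t),$$

and

$$r(t)\ge c(1+t)^{-\alpha}\quad\text{for some }c>0\text{ and }\alpha<\frac{\rho}{\rho-2}.\tag{1.1}$$

For example, $\theta(t)=1/((t+2)\log^2(t+2))$ and $\beta=\kappa/\theta$ are admissible for every $\rho$ and every $\kappa>0$. Assumptions 1–3 are in force throughout, except that Example 6.4 drops (1.1). Our main results are as follows.

- If $\beta\theta\to0$, then $\bar\Lambda(t)$ converges almost surely to the multiplier of least norm (Theorem 3.3).
- If $\beta\theta$ stays between two positive constants and the noise is elliptic, then $x_\infty\in\operatorname{ri}\mathcal S$ almost surely. For linear, second-order cone and semidefinite constraints, every accumulation point of $\bar\Lambda$ lies in $\operatorname{ri}\mathcal M$ (Theorem 4.1).
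- If the noise is also isotropic, $\bar\Lambda$ follows an explicit Gibbs mean determined by $x_\infty$ (Theorem 5.3). For semialgebraic data and $\beta\theta\to\kappa\in(0,\infty)$, this yields (Theorem 5.4)
$$(X(t),\bar\Lambda(t))\to(x_\infty,\lambda^\kappa(x_\infty))\qquad\mathbb P\text{-a.s.}$$
- The dual limit can depend on $\kappa$ and can be random. The selection rules above can all fail when $\alpha>\rho/(\rho-2)$ (Section 6).

A pair in $\operatorname{ri}\mathcal S\times\operatorname{ri}\mathcal M$ is called *maximally complementary*. In linear programming this means strict complementarity. In semidefinite programming it means that the slack and the multiplier both have maximal rank among optimal solutions.

### 1.1 Related literature

The results on (SDI) in [13], and on related stochastic flows in [8, 14], concern the primal trajectory. Dual convergence of deterministic penalty methods is studied in [4] for exact penalty paths and in [1, 7] for penalty-proximal algorithms. The closest result is that of Alvarez, Carrasco and Champion [1]. Under a condition on the objective values, they obtain a dual limit determined by the penalty scheme. Theorem 3.3 is a stochastic counterpart, which we include for comparison with the regime $\beta\theta\asymp1$.

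Maximal complementarity is a characteristic property of interior point methods [9, 10]. The deterministic quadratic penalty lacks it, since the least-norm multiplier may lie on the relative boundary of $\mathcal M$. The use of semialgebraic geometry to obtain full convergence goes back, for central paths, to work such as [10].

Low-temperature Gibbs measures and annealed diffusions are classical [6, 11], and [12] studies Langevin dynamics near degenerate minimizer sets. Here the total variance is finite, so the process does not equilibrate along $\mathcal S$, and the observable $\Lambda$ magnifies fluctuations by the diverging factor $\beta$. To our knowledge, no dual selection or complementarity result was previously available for (SDI).

We borrow two probabilistic ideas. Combining a uniform escape probability with a zero–one law follows the analysis of unstable points in [16], and the tube estimate in Lemma 4.2 is a form of the support theorem [18]. The main new tool is the coupling inequality of Lemma 5.2, which replaces mixing estimates.

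**Organization of the paper.** Section 2 collects preliminaries. Section 3 proves the energy estimates and treats $\beta\theta\to0$. Section 4 establishes maximal complementarity, and Section 5 identifies the dual limit. Section 6 contains examples, and Section 7 lists open questions.

## 2 Notation and preliminaries

We write $\operatorname{Avg}_t[f]=\frac1t\int_0^tf(s)\,\mathrm ds$. The lower density of a set $A\subset[0,\infty)$ is $\liminf_t\operatorname{Avg}_t[\mathbf 1_A]$. Positive constants $c,c',\dots$ never depend on time. In pathwise arguments they may depend on the sample path.

**Elements of variational analysis.** Put $\operatorname{res}(x)=Gx-P_DGx$, $v(x)=\|\operatorname{res}(x)\|$ and $d_{\mathcal S}(x)=\operatorname{dist}(x,\mathcal S)$. Assumption 1 has the following standard consequences. There is $x_0$ with $Gx_0\in\operatorname{ri}D$. On bounded sets, $\operatorname{dist}(\cdot,C)\le cv$ [17]. For $z\in\mathcal S$, the set

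$$\mathcal M=\{\lambda\in\mathrm N_D(Gz)\mid-G^\top\lambda\in\partial\Phi(z)\}$$

is nonempty, compact, convex and independent of $z$, and $G^\top\mathcal M=\mathrm N_C(z)\cap(-\partial\Phi(z))$. Let $q^0$ be the element of $\mathcal M$ of least norm.

**Lemma 2.1.** *Let $z\in\mathcal S$, $q\in\mathcal M$, $\beta>0$, $a\in\partial\Phi(x)$, $\Lambda=\beta\operatorname{res}(x)$ and $b=a+G^\top\Lambda$. Then*

$$-\Phi(x)\le\langle G^\top q,x-z\rangle\le\|q\|v(x),\tag{2.1}$$

$$\langle b,x-z\rangle\ge\Phi(x)+\beta v(x)^2\ge\frac{\|\Lambda\|^2-\|q^0\|^2}{2\beta}.\tag{2.2}$$

*On each bounded set, with $c_1,c_2>0$ independent of $\beta$,*

$$\Phi+\beta v^2\ge c_1d_{\mathcal S}^\rho-c_2/\beta.\tag{2.3}$$

*Proof.* The two inequalities in (2.1) follow from $-G^\top q\in\partial\Phi(z)$ and $\langle q,P_DGx-Gz\rangle\le0$.

Since $\Lambda\in\mathrm N_D(P_DGx)$, we have $\langle\Lambda,Gx-Gz\rangle\ge\beta v(x)^2$. Together with $\langle a,x-z\rangle\ge\Phi(x)$, this gives the first inequality in (2.2). The second follows from $\Phi\ge-\|q^0\|v$ and Young's inequality.

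Finally, Assumption 2 at $P_Cx$ and the local Lipschitz continuity of $\Phi$ give, on bounded sets,

$$d_{\mathcal S}(x)^\rho\le c\,\Phi(P_Cx)+c\operatorname{dist}(x,C)\le c\,\Phi(x)+c'v(x).$$

Young's inequality yields (2.3). ∎

**Elements of probability theory.** We fix a deterministic initial point. Then (SDI) has a unique strong solution [15, Chapter 4]. Since $\Phi$ is finite, its bounded variation part is absolutely continuous:

$$\mathrm dX=-b\,\mathrm dt+\sigma\,\mathrm dW,\qquad b=a+G^\top\Lambda,\qquad a(t)\in\partial\Phi(X(t))\ \text{ for a.e. }t.\tag{2.4}$$

We use three standard facts.

- **(P1)** A non-negative continuous semimartingale converges almost surely if its drift is bounded above by an almost surely integrable process. This is the Robbins–Siegmund lemma; see [13, Appendix C].
- **(P2)** A continuous local martingale $N$ with $\int_0^\infty(1+t)^{-2}\mathrm d[N]_t<\infty$ a.s. satisfies $N(t)=o(t)$ a.s.
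- **(P3)** If a probability measure on a Euclidean space has a mean, that mean lies in the relative interior of the closed convex hull of its support.

## 3 Energy estimates and the least-norm regime

Put $\mathcal E(t)=\Phi(X(t))+\beta(t)v(X(t))^2$ and $\delta=1-\alpha(1-2/\rho)\in(0,1)$. Assumption 3 gives

$$r(t)^{2/\rho-1}=O(t^{1-\delta}),\qquad t\,r(t)\le c\int_t^{2t}r(s)\,\mathrm ds\to0.\tag{3.1}$$

**Proposition 3.1.** *Almost surely:*

1. *$d_{\mathcal S}(X(t))^2=O(r(t)\,t^{1-\delta/2})$, and $X(t)$ converges to a point $x_\infty\in\mathcal S$;*
2. *$\limsup_t\operatorname{Avg}_t[(\mathcal E-d\,\theta)/r]\le0$.*

*Proof.* For $z\in\mathcal S$, (2.2) bounds the drift of $\|X-z\|^2$ by $\|q^0\|^2/\beta+2d\,\theta$. By (P1) and separability, almost surely $\|X-z\|$ converges for all $z\in\mathcal S$. In particular $X$ is bounded.

Let $u=d_{\mathcal S}(X)^2/(2r)$. The function $\frac12d_{\mathcal S}^2$ has the 1-Lipschitz gradient $\operatorname{Id}-P_{\mathcal S}$. Applying Itô's formula to its mollifications, passing to the limit and using (2.2), we obtain

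$$\mathrm du\le\Big(\frac{d\,\theta-\mathcal E}{r}+\frac{|\dot r|}{r}u\Big)\mathrm dt+\mathrm dN,\qquad\mathrm d[N]\le4u\,\mathrm dt,\tag{3.2}$$

where $N$ is a continuous local martingale. By (2.3), (3.1) and the inequality $w^{\rho/2}\ge w-1$, we have $\mathcal E/r\ge c\,u\,t^{\delta-1}-c'$ for large $t$. This absorbs the term $|\dot r|u/r=O(u/t)$.

Fix $p\ge4/\delta$. For large $t$, the drift of $u^p$ is then at most

$$p\,u^{p-1}\big(c'+2p-c\,u\,t^{\delta-1}\big)\le c''t^{(1-\delta)(p-1)}.$$

By (P1), the process $u^p(1+t)^{-(1-\delta)(p-1)-2}$ is bounded. Hence $u=O(t^{1-\delta/2})$. By (3.1), $d_{\mathcal S}(X)\to0$. Thus $X$ has an accumulation point $x_\infty\in\mathcal S$, and the convergence of $\|X-x_\infty\|$ proves (1).

For (2), integrate (3.2). The bound on $u$ gives $\int_0^t|\dot r|u/r=o(t)$, and (P2) gives $N(t)=o(t)$. ∎

**Corollary 3.2.** *Suppose $\beta\theta$ is bounded. Almost surely,*

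$$\operatorname{Avg}_t\big[\|\Lambda\|^2+(|\Phi(X)|+v(X))/r\big]=O(1).\tag{3.3}$$

*Every accumulation point $\lambda$ of $\bar\Lambda$ belongs to $\mathcal M$. Moreover, $(-G^\top\lambda,\lambda)$ is the mean of a probability measure $\varpi$ on $\partial\Phi(x_\infty)\times\mathrm N_D(Gx_\infty)$ which is a weak limit of the occupation measures $\operatorname{Avg}_{t_j}[\delta_{(a,\Lambda)}]$ for some $t_j\to\infty$.*

*Proof.* We have $1\le\beta r\le c$. Proposition 3.1(2) and (2.2) therefore bound $\operatorname{Avg}_t\|\Lambda\|^2$. The rest of (3.3) follows from $v(X)/r\le\|\Lambda\|$ and $|\Phi(X)|\le\mathcal E+2\|q^0\|v(X)$.

Let $\bar\Lambda(t_j)\to\lambda$. Since $a$ is bounded, (3.3) shows that along a subsequence the occupation measures converge weakly, together with their means. The limit has the stated support because $X\to x_\infty$, $\Lambda\in\mathrm N_D(P_DGX)$, and $\partial\Phi$ and $\mathrm N_D$ have closed graphs. Finally, $X$ and $\int\sigma\,\mathrm dW$ are bounded, so (2.4) gives $\operatorname{Avg}_t[a+G^\top\Lambda]\to0$. The mean of $\varpi$ is therefore $(-G^\top\lambda,\lambda)$, and $\lambda\in\mathcal M$. ∎

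**Theorem 3.3.** *If $\beta\theta\to0$, then $\bar\Lambda(t)\to q^0$ almost surely.*

*Proof.* Here $\beta r\to1$ and $\theta/r\to0$. Proposition 3.1(2) and (2.2) give $\limsup_t\operatorname{Avg}_t\|\Lambda\|^2\le\|q^0\|^2$. Every accumulation point of $\bar\Lambda$ is thus a multiplier of norm at most $\|q^0\|$. ∎

## 4 Maximal complementarity

In this section and the next, the noise and the penalty act on the same scale.

**Assumption 4.** $0<\inf\beta\theta\le\sup\beta\theta<\infty$, and $\sigma\sigma^\top\succeq\nu\theta\operatorname{Id}$ for some $\nu>0$.

We call the constraints *conic* if $D=h-(\{0\}^j\times\mathcal K)$, where $h\in\mathbb R^n$ and $\mathcal K$ is a product of non-negative orthants, second-order cones and positive semidefinite cones.

**Theorem 4.1.** *Let Assumption 4 hold.*

1. *Almost surely $x_\infty\in\operatorname{ri}\mathcal S$. The support of the law of $x_\infty$ is $\mathcal S$.*
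2. *Almost surely, every accumulation point $\lambda$ of $\bar\Lambda$ satisfies $G^\top\lambda\in\operatorname{ri}(G^\top\mathcal M)$.*
3. *If the constraints are conic or $G$ is surjective, then almost surely every such $\lambda$ lies in $\operatorname{ri}\mathcal M$.*

### 4.1 The primal limit

*Proof of Theorem 4.1(1).* Put $\varsigma(t)^2=\int_t^\infty\theta$. Then $\varsigma(t)^2\ge c\,t\theta(t)$, so Proposition 3.1 gives $d_{\mathcal S}(X(t))=o(\varsigma(t))$.

Fix $z\in\mathcal S$, numbers $R,M>0$, and a time $t$ with $M\varsigma(t)\le1$. Consider the event

$$A_t=\{d_{\mathcal S}(X(t))\le\varsigma(t),\ \|X(t)-z\|\le R\}.$$

On $A_t$, define a moving anchor in $\mathcal S$ by

$$z(s)=(1-\gamma(s))P_{\mathcal S}X(t)+\gamma(s)z,\qquad\gamma(s)=\frac{M}{\varsigma(t)}\int_t^s\theta,\qquad s\ge t.$$

Put $\psi=\sigma^\top(\sigma\sigma^\top)^{-1}\dot z$ for $s\ge t$ on $A_t$, and $\psi=0$ otherwise. Then $\int_0^\infty\|\psi\|^2\le M^2R^2/\nu$. By Girsanov's theorem, $\widetilde W=W-\int\psi$ is a Brownian motion under an equivalent measure $\mathbb Q$, and

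$$\mathbb E\big[(\mathrm d\mathbb Q/\mathrm d\mathbb P)^2\mid\mathcal F_t\big]\le e^{M^2R^2/\nu}.$$

On $A_t$ we have $\mathrm d(X-z(s))=-b\,\mathrm ds+\sigma\,\mathrm d\widetilde W$. Since $z(s)\in\mathcal S$, Itô's formula, (2.2) and Fatou's lemma give

$$\mathbb E_{\mathbb Q}\big[\|x_\infty-z(\infty)\|^2\mid\mathcal F_t\big]\le\varsigma(t)^2+\int_t^\infty\Big(\frac{\|q^0\|^2}{\beta}+2d\,\theta\Big)\le c_0\varsigma(t)^2.\tag{4.1}$$

Here $c_0$ is deterministic and independent of $z,R,M,t$.

Take $z\in\operatorname{ri}\mathcal S$, and let $\mathcal S$ contain the ball of radius $\varrho>0$ about $z$ in $\operatorname{aff}\mathcal S$. By convexity, $\mathcal S$ contains the relative ball of radius $M\varsigma(t)\varrho$ about $z(\infty)$. Choose $M=\sqrt{2c_0}/\varrho$. Chebyshev's inequality gives $\mathbb Q(x_\infty\in\operatorname{ri}\mathcal S\mid\mathcal F_t)\ge\frac12$ on $A_t$. By Cauchy–Schwarz,

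$$\mathbb P(x_\infty\in\operatorname{ri}\mathcal S\mid\mathcal F_t)\ge\tfrac14e^{-M^2R^2/\nu}\quad\text{on }A_t.$$

Almost every path lies in $A_t$ for some integer $R$ and all large $t$. Lévy's zero–one law proves the first claim.

For the second claim, take any $z\in\mathcal S$ and $M=1/\varsigma(t)$, so that $z(\infty)=z$. For large $R$ and $t$ we have $\mathbb P(A_t)>0$. By (4.1), $\|x_\infty-z\|^2\le2c_0\varsigma(t)^2$ with positive probability, and $\varsigma(t)\to0$. ∎

### 4.2 The dual accumulation points

Define the sets of almost optimal points

$$\mathcal G_t(M)=\{x\mid\|x\|\le M,\ |\Phi(x)|+v(x)\le M\theta(t)\}.$$

The next lemma says that the noise explores every displacement of order $\theta$ from these sets during a positive fraction of the time.

**Lemma 4.2.** *Almost surely there is $M'$ such that, for every $e\in\mathbb R^d$, the set $\{t\mid X(t)-\theta(t)e\in\mathcal G_t(M')\}$ has positive lower density.*

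*Proof.* Fix $M\in\mathbb N$ and a vector $e$ with rational coordinates. Call $t$ good if $X(t)\in\mathcal G_t(M)$. Choose $t_0\ge1$ so that, whenever $\tau\ge t_0$ and $t\in[\tau,\tau+\theta(\tau)]$,

$$\theta(\tau)\le1,\qquad|\theta(t)/\theta(\tau)-1|\le1/(2+2\|e\|).$$

Let $\tau_1$ be the first good time from $t_0$ on. Put $\theta_i=\theta(\tau_i)$, and let $\tau_{i+1}$ be the first good time from $\tau_i+\theta_i$ on. Indices with $\tau_i=\infty$ are omitted below. For $s\in[0,1]$ put

$$Z(s)=\frac{X(\tau_i+s\theta_i)-X(\tau_i)}{\theta_i}-\min(2s,1)\,e,\qquad B_i=\Big\{\sup_{s\le1}\|Z(s)\|<1\Big\}.$$

Until $\|Z\|$ reaches 1, the point $X$ stays in a fixed ball and $v(X)\le c\theta_i$. Since $\beta\theta$ is bounded, the drift of $Z$ is then bounded by a deterministic constant. Its diffusion matrix lies between $\frac\nu2\operatorname{Id}$ and $3\operatorname{Id}$. With $w=1-\|Z\|^2$, the drift of $w^3$ is therefore at least

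$$6\nu w(1-w)-cw^2\ge-c'w^3,$$

with deterministic constants. So $e^{c's}w^3$, stopped when $w=0$, is a submartingale. It follows that $\mathbb P(B_i\mid\mathcal F_{\tau_i})\ge e^{-c'}$.

The martingale $\sum_i\frac{\theta_i}{\tau_i}\big(\mathbf 1_{B_i}-\mathbb P(B_i\mid\mathcal F_{\tau_i})\big)$ converges, because $\sum_i\theta_i^2/\tau_i^2\le4\int_1^\infty t^{-2}\mathrm dt$. Kronecker's lemma gives

$$\sum_{\tau_i\le t}\theta_i\mathbf 1_{B_i}\ge e^{-c'}\sum_{\tau_i\le t}\theta_i-o(t).\tag{4.2}$$

Almost surely, this holds for all $M$ and all rational $e$. By (3.3), for some $M$ the good times have positive lower density. The intervals $[\tau_i,\tau_i+\theta_i]$ cover the good times after $t_0$, so the left side of (4.2) grows linearly.

Suppose $B_i$ occurs, $t$ lies in the second half of $[\tau_i,\tau_i+\theta_i]$, and $\|e'-e\|\le1$. Then

$$\|X(t)-\theta(t)e'-X(\tau_i)\|\le3\theta_i.$$

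Since $\Phi$ and $v$ are locally Lipschitz, $X(t)-\theta(t)e'\in\mathcal G_t(M')$, where $M'$ depends on $M$ but not on $e$. ∎

*Proof of Theorem 4.1(2).* Put $z=x_\infty$. Let $\lambda$ and $\varpi$ be as in Corollary 3.2, and fix $q\in\operatorname{ri}\mathcal M$. Let $K_1\subset\partial\Phi(z)$ and $K_2\subset\mathrm N_C(z)$ be the closed convex hulls of the supports of $a$ and $G^\top\Lambda$ under $\varpi$. We claim that

$$-G^\top q\in K_1,\qquad G^\top q\in K_2.\tag{4.3}$$

Consider the convex functions

$$f_1=\Phi+\langle G^\top q,\cdot-z\rangle,\qquad f_2=\beta\Psi-\langle G^\top q,\cdot-z\rangle+\frac{\|q\|^2}{2\beta}.$$

By (2.1) and Assumption 4, both are non-negative, and both are at most $c\theta(t)$ on $\mathcal G_t(M')$.

Let $e\in\mathbb R^d$ and $R>0$. Whenever $X-R\theta e\in\mathcal G_t(M')$, the subgradient inequalities for $f_1$ and $f_2$ at $X$ give

$$\langle a+G^\top q,e\rangle\ge-c/R,\qquad\langle G^\top\Lambda-G^\top q,e\rangle\ge-c/R.$$

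By Lemma 4.2, these closed conditions hold on a set of positive $\varpi$-measure. Let $R\to\infty$. The support functions of $K_1+G^\top q$ and $K_2-G^\top q$ are then non-negative everywhere, which proves (4.3).

Put $\lambda_s=\lambda+s(\lambda-q)$. By (P3) and (4.3), for small $s>0$,

$$-G^\top\lambda_s\in K_1\subset\partial\Phi(z),\qquad G^\top\lambda_s\in K_2\subset\mathrm N_C(z).\tag{4.4}$$

Thus $G^\top\lambda_s\in G^\top\mathcal M$. Since $G^\top\lambda$ is a proper convex combination of this point and $G^\top q\in\operatorname{ri}(G^\top\mathcal M)$, the claim follows. ∎

*Proof of Theorem 4.1(3).* If $G$ is surjective, then $G^\top$ is injective and (2) suffices. In the conic case, identify $\mathcal K$ with $\{0\}^j\times\mathcal K$. Then

$$\mathrm N_D(Gz)=(\mathbb R^j\times\mathcal K)\cap(h-Gz)^\perp.$$

Let $F$ be the smallest face of $\mathcal K$ containing the $\mathcal K$-component of $q$. As $q\in\operatorname{ri}\mathcal M$, we have $\mathcal M\subset\mathbb R^j\times F\subset\mathrm N_D(Gz)$.

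Fix $g\in F\setminus\{0\}$, and choose $\varepsilon>0$ with $q-\varepsilon g\in\mathbb R^j\times\mathcal K$. Since $h-P_DGx\in\mathcal K$, self-duality and (2.1) give

$$\varepsilon\langle g,h-P_DGx\rangle\le\langle q,h-P_DGx\rangle=\langle q,Gz-P_DGx\rangle\le\Phi(x)+\|q\|v(x).$$

Hence $\langle g,Gx-h\rangle\ge-c\theta(t)$ for $x\in\mathcal G_t(M')$.

Take $e=z-x_0$, where $Gx_0\in\operatorname{ri}D$. Then $\langle g,Ge\rangle=\langle g,h-Gx_0\rangle>0$. Moreover, $\Lambda=\beta P_{\mathbb R^j\times\mathcal K}(GX-h)$, so

$$\langle g,\Lambda\rangle\ge\max\{0,\ \beta\langle g,GX-h\rangle\}.$$

For $R$ large, it follows that $\langle g,\Lambda\rangle\ge1$ whenever $X-R\theta e\in\mathcal G_t(M')$. Lemma 4.2 gives $\langle g,\lambda\rangle>0$.

This holds for all $g\in F\setminus\{0\}$. Every face of $\mathcal K$ is self-dual in its linear span, so $\lambda\in\mathbb R^j\times\operatorname{ri}F$. Thus $\lambda_s\in\mathrm N_D(Gz)$ for small $s>0$. By (4.4), $\lambda_s\in\mathcal M$, and therefore $\lambda\in\operatorname{ri}\mathcal M$. ∎

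## 5 Almost sure convergence of the multipliers

We keep Assumption 4 and now take $\sigma=\sqrt{2\theta}\operatorname{Id}$. Let $H=(\mathcal S-\mathcal S)^\perp$ and $k=\dim H$. If $k=0$, then $x_\infty\in\operatorname{int}\mathcal S$ and $\Lambda$ eventually vanishes, so we assume $k\ge1$.

### 5.1 Gibbs measures on the fibres

For $\xi\in\mathcal S$ and $y\in H$, define

$$U_t(y)=\frac{(\Phi+\beta(t)\Psi)(\xi+y)}{\theta(t)},\qquad\pi_t^\xi(\mathrm dy)\propto e^{-U_t(y)}\mathrm dy,\qquad\lambda_t(\xi)=\int_H\beta(t)\operatorname{res}(\xi+y)\,\pi_t^\xi(\mathrm dy).$$

**Lemma 5.1.** *The probability measure $\pi_t^\xi$ is well defined. Each moment of $\beta(t)\operatorname{res}(\xi+y)$ under it is bounded uniformly in $t$ and $\xi$. For fixed $\xi$,*

$$\beta(t)\int\|y\|^2\,\pi_t^\xi(\mathrm dy)=O(t^{1-\delta}).$$

*Proof.* We have $U_t(0)=0$. With $\Lambda=\beta\operatorname{res}(\xi+y)$, (2.1) gives

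$$\beta\theta\,U_t(y)\ge\tfrac12\|\Lambda\|^2-\|q^0\|\|\Lambda\|.\tag{5.1}$$

Suppose $U_t\le0$ along a ray from the origin. By (5.1), the convex function $v(\xi+\cdot)$ is bounded on this ray, so it vanishes there. The translated ray then lies in $\mathcal S$, which contradicts the definition of $H$. Hence $U_t$ is coercive, and $\pi_t^\xi$ is well defined.

Convexity gives $U_t(y/2)\le U_t(y)/2$. A change of variables yields $\int e^{U_t/2}\mathrm d\pi_t^\xi\le2^k$. Together with (5.1), this bounds the moments of $\Lambda$.

By (2.3), the conditions $U_t(y)\le1$ and $\|y\|\le1$ imply $\|y\|=d_{\mathcal S}(\xi+y)\le c\theta^{1/\rho}$. For large $t$, convexity therefore gives $\|y\|\le c\theta^{1/\rho}\max\{1,U_t(y)\}$ on all of $H$. The last assertion follows from (3.1). ∎

A *fibre system* with parameters $(\beta,\theta)$ is a process $X=\zeta+Y$, with $\zeta\in\operatorname{aff}\mathcal S$ and $Y\in H$, such that

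$$\mathrm dY=-P_Hb\,\mathrm dt+\sqrt{2\theta}\,P_H\mathrm dW,\qquad b\in\partial\Phi(X)+G^\top\Lambda,\qquad\Lambda=\beta\operatorname{res}(X).$$

The solution of (SDI) is a fibre system. Another is obtained by freezing $\zeta=\xi$ and the parameters $(\beta(t),\theta(t))$. Then $Y$ is a Langevin diffusion with a finite convex potential, and $\pi_t^\xi$ is invariant for it (see [2]). When $Y$ starts from $\pi_t^\xi$ independently of $W$, we call this the *stationary system at $(t,\xi)$*.

**Lemma 5.2.** *Let $X=\zeta+Y$ and $X'=\zeta'+Y'$ be fibre systems driven by the same $W$. For $\eta\in(0,\frac12]$, put*

$$F=\tfrac12\|Y\|^2+\tfrac12\|Y'\|^2-(1-\eta)\langle Y,Y'\rangle\ge0.$$

*At all times when*

$$\Big|\frac{\beta'}{\beta}-1\Big|\le\eta,\quad\Big|\frac{\theta'}{\theta}-1\Big|\le\eta,\quad z:=\zeta'+\frac{\zeta-\zeta'}{\eta}\in\mathcal S,\quad z':=\zeta+\frac{\zeta'-\zeta}{\eta}\in\mathcal S,\tag{5.2}$$

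*the drift of $F$ is at most*

$$\frac1\beta\Big(-\tfrac14\|\Lambda-\Lambda'\|^2+c\,\eta\,(1+\|\Lambda'\|^2)\Big).$$

*The constant $c$ depends only on $k$, $\|q^0\|$ and an upper bound for $\beta\theta$.*

*Proof.* The partial gradients of $F$ lie in $H$ and can be written as

$$Y-(1-\eta)Y'=(1-\eta)(X-X')+\eta(X-z),$$

$$Y'-(1-\eta)Y=(1-\eta)(X'-X)+\eta(X'-z').$$

The drift of $F$ therefore equals

$$-(1-\eta)\langle b-b',X-X'\rangle-\eta\langle b,X-z\rangle-\eta\langle b',X'-z'\rangle+k\big(\theta+\theta'-2(1-\eta)\sqrt{\theta\theta'}\big).$$

By (2.2), the second and third terms are at most $c\eta/\beta$. The last term is at most $4k\eta\theta\le c\eta/\beta$.

For the first term, write $GX=P_DGX+\Lambda/\beta$, and similarly for $X'$. Monotonicity of $\partial\Phi$ and $\mathrm N_D$ gives

$$\langle b-b',X-X'\rangle\ge\Big\langle\Lambda-\Lambda',\frac\Lambda\beta-\frac{\Lambda'}{\beta'}\Big\rangle\ge\frac1\beta\Big(\tfrac12\|\Lambda-\Lambda'\|^2-2\eta^2\|\Lambda'\|^2\Big),$$

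where we used $|1-\beta/\beta'|\le2\eta$. ∎

Apply the lemma to the stationary systems at $(t,\xi)$ and $(t',\xi')$ on an interval $[0,T]$. Take expectations, divide by $T$ and let $T\to\infty$. By Lemma 5.1 and Jensen's inequality,

$$\|\lambda_t(\xi)-\lambda_{t'}(\xi')\|^2\le c\,\eta\quad\text{whenever the frozen data satisfy (5.2).}\tag{5.3}$$

### 5.2 Identification of the limit

**Theorem 5.3.** *Let Assumption 4 hold with $\sigma=\sqrt{2\theta}\operatorname{Id}$. Then*

$$\bar\Lambda(t)-\frac1t\int_0^t\lambda_s(x_\infty)\,\mathrm ds\to0\qquad\mathbb P\text{-a.s.}$$

*Proof.* Fix a rational $\eta\in(0,\frac12]$ and a point $\xi$ in a countable dense subset of $\mathcal S$. There are countably many such choices, so the almost sure statements below hold for all of them simultaneously.

*Step 1: a comparison process.* Put $s_i=i^{4/\delta}$ and $I_i=[s_i,s_{i+1})$. On $I_i$, let $X'=\xi+Y'$ be the stationary system at $(s_i,\xi)$, driven by $W$. After enlarging the probability space, we choose the initial values $Y'(s_i)$ independent of each other and of $W$.

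The pieces of $X'$ are independent, and $\sum_{i\ge1}|I_i|^2/s_i^2<\infty$. By Lemma 5.1, Kolmogorov's strong law applies to the integrals of $\Lambda'$ and $\|\Lambda'\|^2$ over the blocks. The same moment bounds give $s_i^{-1}\int_{I_i}(1+\|\Lambda'\|^2)\to0$ almost surely, so incomplete blocks are negligible. Writing $[s]=s_i$ for $s\in I_i$, we obtain almost surely

$$\operatorname{Avg}_t\big[\Lambda'-\lambda_{[\cdot]}(\xi)\big]\to0,\qquad\limsup_t\operatorname{Avg}_t\|\Lambda'\|^2\le c,\tag{5.4}$$

with $c$ independent of $\xi$ and $\eta$.

*Step 2: restarting costs and martingale terms.* Form $F$ from $X$ and $X'$ as in Lemma 5.2. Since $\|Y\|\le d_{\mathcal S}(X)$, Proposition 3.1 and Lemma 5.1 give

$$\beta\|Y(t)\|^2=O(t^{1-\delta/2})\ \text{ a.s.},\qquad\mathbb E\big[\beta\|Y'(t)\|^2\big]=O(t^{1-\delta}).\tag{5.5}$$

As $s_i^{-\delta/2}=i^{-2}$, the series $\sum_{i\ge1}\beta(s_i)F(s_i)/s_i$ converges almost surely. Kronecker's lemma yields

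$$\sum_{s_i\le t}\beta(s_i)F(s_i)=o(t).$$

Let $N$ be the continuous local martingale whose increments on $I_i$ are those of the martingale part of $\beta(s_i)F$. Then $\mathrm d[N]\le c\beta(\|Y\|^2+\|Y'\|^2)\,\mathrm dt$. By (5.5) and (P2), $N(t)=o(t)$.

*Step 3: conclusion.* Fix a sample path. By Theorem 4.1, $\mathcal S$ contains a relative ball of some radius $\varrho>0$ about $x_\infty$. Choose $\xi$ with $\|\xi-x_\infty\|<\eta\varrho$. Since $\zeta(t)\to x_\infty$ and $s_{i+1}/s_i\to1$, Assumption 3 shows that (5.2) holds for all large $t$.

Multiply the inequality of Lemma 5.2 by $\beta(s_i)$, integrate over $I_i\cap[0,t]$ and sum over $i$. By Step 2 and (5.4),

$$\limsup_t\operatorname{Avg}_t\|\Lambda-\Lambda'\|^2\le c\,\eta.$$

By (5.3), $\|\lambda_{[s]}(\xi)-\lambda_s(x_\infty)\|\le c\sqrt\eta$ for large $s$. Using (5.4) once more,

$$\limsup_t\big\|\bar\Lambda(t)-\operatorname{Avg}_t[\lambda_\cdot(x_\infty)]\big\|\le c\sqrt\eta.$$

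The constant is independent of $\xi$ and $\eta$, so we may let $\eta\to0$. ∎

**Theorem 5.4.** *Let $\Phi$ and $D$ be semialgebraic, $\sigma=\sqrt{2\theta}\operatorname{Id}$, and $\beta\theta\to\kappa\in(0,\infty)$. For each $\xi\in\operatorname{ri}\mathcal S$, the limit $\lambda^\kappa(\xi)=\lim_t\lambda_t(\xi)$ exists. It is continuous in $\xi$ and depends on the schedules only through $\kappa$. Almost surely,*

$$(X(t),\bar\Lambda(t))\to(x_\infty,\lambda^\kappa(x_\infty))\in\operatorname{ri}\mathcal S\times\mathcal M.$$

*If the constraints are conic or $G$ is surjective, this pair is maximally complementary.*

*Proof.* For $\vartheta>0$, let $V^\vartheta(y)=\vartheta^{-1}(\Phi+\kappa\vartheta^{-1}\Psi)(\xi+y)$. The sets $\{V^\vartheta\le1\}$ form a semialgebraic family of convex bodies in $H$. By John's theorem and semialgebraic choice, there is a semialgebraic family of affine bijections $A_\vartheta$ of $H$ with

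$$A_\vartheta(\mathbb B)\subset\{V^\vartheta\le1\}\subset A_\vartheta(k\mathbb B),$$

where $\mathbb B$ is the closed unit ball. Put

$$\widetilde V^\vartheta=V^\vartheta\circ A_\vartheta,\qquad R^\vartheta(y)=\vartheta^{-1}\operatorname{res}(\xi+A_\vartheta y).$$

The convex function $\widetilde V^\vartheta$ vanishes at a point of $k\mathbb B$ and exceeds 1 outside $k\mathbb B$, so it grows at least linearly, uniformly in $\vartheta$. Combining this with (5.1), we obtain

$$\widetilde V^\vartheta(y)\ge c\big(\|y\|+\|R^\vartheta(y)\|^2\big)-c',\qquad\widetilde V^\vartheta\le1\text{ on }\mathbb B,\tag{5.6}$$

with constants independent of $\vartheta$. With $\vartheta=\theta(t)$ and $\kappa_t=\beta(t)\theta(t)$, a change of variables gives

$$\lambda_t(\xi)=\kappa_t\,\frac{\int_HR^\vartheta\exp\big(-\widetilde V^\vartheta-\frac{\kappa_t-\kappa}{2}\|R^\vartheta\|^2\big)\mathrm dy}{\int_H\exp\big(-\widetilde V^\vartheta-\frac{\kappa_t-\kappa}{2}\|R^\vartheta\|^2\big)\mathrm dy}.$$

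For fixed $y$, the semialgebraic function $\vartheta\mapsto\widetilde V^\vartheta(y)$ has a limit in $(-\infty,\infty]$ as $\vartheta\downarrow0$. If this limit is finite, then $R^\vartheta(y)$ is bounded and semialgebraic, so it converges too. If the limit is infinite, both integrands tend to zero by (5.6).

The bounds (5.6) also give an integrable majorant and keep the denominator away from zero. By dominated convergence, $\lambda_t(\xi)$ has a limit that depends only on $\kappa$ and $\xi$. Continuity in $\xi$ follows from (5.3). Theorems 5.3 and 4.1 give the remaining assertions. ∎

## 6 Examples and sharpness

**Example 6.1 (Basis pursuit).** Consider $\min\{\|x\|_1\mid Gx=h\}$ with $G$ of full row rank. For this linear program, maximal complementarity is strict complementarity. Under the hypotheses of Theorem 5.4, $-G^\top\bar\Lambda(t)$ therefore converges to a certificate $g$ with $|g_i|=1$ exactly on the support of $x_\infty$. No incoherence or uniqueness condition is needed.

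**Example 6.2 (Dependence on $\kappa$).** Let $d=1$, $\Phi(x)=|x|$, $G=1$ and $D=(-\infty,0]$. Then $\mathcal M=[0,1]$ and $q^0=0$. The substitution $y=\theta w$ gives

$$\lambda^\kappa=\frac{1-J_\kappa}{1+J_\kappa},\qquad J_\kappa=\int_0^\infty e^{-w-\kappa w^2/2}\,\mathrm dw.$$

Every point of $\operatorname{ri}\mathcal M=(0,1)$ is thus selected by exactly one value of $\kappa$.

**Example 6.3 (A random dual limit).** Let $d=3$, $Gx=x_3$, $D=\{0\}$ and

$$\Phi(x)=\max\Big\{x_2^2+x_3,\ 2\Big(\sqrt{x_1^2+x_2^2}-x_1\Big)-x_3\Big\}.$$

Then $\mathcal S=[0,\infty)\times\{0\}^2$ and $\mathcal M=[-1,1]$. At $\xi=(s,0,0)$ with $s>0$, substitute $x_2=\sqrt\theta\,u$ and $x_3=\theta w$. The convex functions $U_t$ converge pointwise to the coercive function

$$U(u,w)=\frac{1+s}{2s}u^2+\Big|w-\frac{1-s}{2s}u^2\Big|+\frac\kappa2w^2.$$

Hence $\lambda^\kappa(\xi)=\kappa\int we^{-U}/\int e^{-U}$. Comparing $w$ with $-w$ shows that this number has the sign of $1-s$. By Theorem 4.1(1), the dual limit takes each sign with positive probability. So the selected multiplier depends on the curvature of the problem at $x_\infty$, although the multiplier set does not.

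**Example 6.4 (The exponent in (1.1) is sharp).** Let $\rho>2$, $d=2$, $Gx=x_2$, $D=\{0\}$ and

$$\Phi(x)=\max\{(x_1)_+^\rho-x_2,\ 0\}.$$

Assumptions 1 and 2 hold, with $\mathcal S=(-\infty,0]\times\{0\}$ and $\mathcal M=[0,1]$. Take

$$\beta=(1+t)^\alpha,\quad\alpha>\frac{\rho}{\rho-2},\qquad\sigma=\sqrt{2\kappa/\beta}\,\operatorname{Id},\quad\kappa\ge0,\qquad X(0)=(1,0).$$

By [13, Theorem 4.4], $X$ still converges to a point $x_\infty\in\mathcal S$. We claim that, with positive probability,

$$x_\infty=0\notin\operatorname{ri}\mathcal S\qquad\text{and}\qquad\bar\Lambda(t)\to1.\tag{6.1}$$

Let $m(t)=\varepsilon(1+t)^{-1/(\rho-2)}$, with $\varepsilon\in(0,\frac12)$ so small that $\rho(3m)^{\rho-1}<-\dot m$. Let $N(t)=\int_t^\infty\sqrt{2\kappa/\beta}\,\mathrm dW_1$. Since $(\alpha-1)/2>1/(\rho-2)$, the law of the iterated logarithm gives $N=o(m)$. Thus $N/m$ is a centred Gaussian element of the separable space $C_0([0,\infty))$, and the event $\{|N|\le m\text{ for all }t\}$ has positive probability.

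Work on this event and put $\chi=X_1+N$. Then $\dot\chi=-a_1\ge-\rho(X_1)_+^{\rho-1}$, so $\dot\chi>\dot m$ whenever $\chi\le2m$. Since $\chi(0)>m(0)$, we have $\chi\ge m$ at all times. Hence $X_1\ge m/2$ eventually. This gives $x_\infty=0$ and $\beta X_1^\rho\to\infty$.

Next, $\Lambda=\beta X_2$ and

$$\mathrm d\big(\tfrac12\beta X_2^2\big)=\Big(-\Lambda^2-a_2\Lambda+\kappa+\frac{\dot\beta}{2\beta^2}\Lambda^2\Big)\mathrm dt+\sqrt{2\kappa/\beta}\,\Lambda\,\mathrm dW_2.$$

Here $|a_2|\le1$, and the martingale term is $O(1)+o(\int_0^t\Lambda^2)$. Therefore $\operatorname{Avg}_t[\Lambda^2]=O(1)$. Since $a_2=-1$ whenever $\Lambda<\beta(X_1)_+^\rho$, we get $\operatorname{Avg}_t[a_2]\to-1$. Finally, (2.4) gives $\operatorname{Avg}_t[a_2+\Lambda]\to0$, which proves (6.1).

For $\kappa=0$, the limit 1 is not the least-norm multiplier. For $\kappa>0$, it lies outside $\operatorname{ri}\mathcal M$. It also differs from the Gibbs mean, which by integration by parts equals the constant $\pi_t^\xi(x_2<0)<1$. Hence the exponent in (1.1) cannot be increased in Theorems 3.3, 4.1 and 5.3.

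## 7 Conclusion and perspectives

Square-integrable noise leaves the convergence of the penalty flow intact, but it can change the solution that is reached. When the variance is comparable to $1/\beta$, the trajectory equilibrates across the solution set while it freezes along it. For conic problems, an exterior penalty method then produces the maximally complementary solutions usually associated with barriers. Three questions remain open.

**Other regimes.** We have not treated $\beta\theta\to\infty$ or the borderline exponent $\alpha=\rho/(\rho-2)$. Example 6.2 suggests that the dual limit can return to the relative boundary of $\mathcal M$ in the first case.

**Anisotropic noise.** Theorem 4.1 allows state-dependent elliptic noise, while Theorem 5.4 uses the Gibbs form of the frozen invariant law. We do not know whether $\bar\Lambda$ converges for general covariance matrices.

**Discrete time.** Forward-backward versions of (SDI) contain a second scale parameter, the product of the step size and the penalty. It would be useful to know how the selected certificate depends on it.
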